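\documentclass[10pt,journal]{IEEEtran}

\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of the Square-Root Guarantee for Routing Attacks on Single-Hop Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the guarantees of Wu and Modiano for \emph{loss maximization} in single-hop networks, where an adversary reroutes the traffic of $n$ hijacked ingress nodes so as to overload the egress nodes. Their multiplicative theorem states that the better of two greedy attacks causes at least a fraction $1/\sqrt{n}$ of the maximum loss. We prove this theorem in a few lines, for the same algorithm and with the same constant, by bounding the \emph{product} of the two greedy losses. The proof is self-contained, has no case analysis, and avoids an intermediate claim of the original argument that is false. We also show that their additive guarantee, an error of at most $1/4$ of the arrival rate, fails on a network with three ingress nodes. We give a short proof of the correct constant $1/e$, and show that no polynomial-time algorithm achieves a smaller constant unless $\mathrm{P}=\mathrm{NP}$.
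\end{abstract}

\section{Introduction}

An adversary who controls the forwarding decisions of some network nodes can cause traffic loss without injecting any traffic, simply by concentrating the existing flows on a few servers. Wu and Modiano \cite{wu} formulated this threat as an optimization problem. They showed that the most damaging attack is NP-hard to find, even in a single-hop network, and proposed greedy attacks with which an operator can estimate the worst possible loss.

Our subject is their multiplicative guarantee \cite[Theorem~5]{wu}: in a single-hop network with $n$ hijacked ingress nodes, the better of two greedy attacks achieves approximation ratio $1/\sqrt{n}$. The paper \cite{wu} does not designate a main theorem. We take this one, its approximation ratio for the NP-hard objective, as the main one, and we also treat the companion additive guarantee \cite[Theorem~6]{wu}. We do not revisit the results on no-loss throughput or node selection.

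The original proof introduces the number $L$ of egress nodes overloaded by an optimal attack, and aims at separate ratios $1/L$ and $L/n$ for the two greedy attacks. The second ratio is argued by comparing a greedy iteration with the parts of the optimum that it meets, and it does not hold in general (Section~\ref{sec:mul}). We are not aware of another proof of the theorem. The closest arguments come from set packing and combinatorial auctions. There, the better of two solutions is usually analyzed by splitting the optimum into sets of size above and below $\sqrt{n}$ \cite{halldorsson,fotakis}, which here gives only $1/(2\sqrt{n})$. Lehmann, O'Callaghan and Shoham \cite{lehmann} obtain exactly $1/\sqrt{n}$, but for a different rule, which ranks sets by value over the square root of size. We borrow from them the use of the Cauchy--Schwarz inequality against the total size of the optimal sets. Sharing the value of a greedy step among its elements is the classical device from set cover \cite{chvatal}.

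This work makes two contributions. (i) \emph{Multiplicative Guarantee}: We prove that the two greedy losses satisfy $\Delta_{OPT}^2\leq n\Delta_1\Delta_2$, so that even their geometric mean meets the guarantee. The proof combines one observation about each attack. It needs no approximation ratio for either attack alone, no size threshold, and none of the lemmas of \cite{wu}. (ii) \emph{Additive Guarantee}: We refute the constant $1/4$ of \cite[Theorem~6]{wu} and show that the sharp constant is $1/e$. Once the algorithm is recognized as the ROI-Greedy rule of Jin et al.\ \cite{jin}, the upper bound $1/e$ also follows from their work; we derive it directly from one integral. The matching hardness result relies on a theorem of Ezra, Feldman and Schlesinger \cite{ezra}, which is the only external result used in this paper.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:loss} proves the two guarantees and covers the variants of the algorithms that appear in \cite{wu}. The appendix shows that $1/e$ cannot be lowered.

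\section{Network Model and Problem Definition}
\label{sec:model}

In this section, we recall the single-hop model of \cite{wu} and the objective of the adversary.

\subsection{Network Model}

A single-hop network is a bipartite graph of ingress nodes $s_i$ and egress nodes $d_j$, which we identify with their indices. Traffic arrives at $s_i$ at rate $\lambda_i\geq 0$, and $d_j$ has service rate $\mu_j\geq 0$. Links are never saturated, and every ingress node has at least one link. Let $N_j$ be the set of ingress nodes linked to $d_j$. We write $\lambda(S)=\sum_{i\in S}\lambda_i$, $\lambda$ for the total arrival rate, and $[y]^+=\max\{y,0\}$.

A routing matrix $\mathbf{X}$ gives the fraction $x_{ij}\geq 0$ of the traffic of $s_i$ that is sent to $d_j$, where $\sum_j x_{ij}=1$ and $x_{ij}=0$ unless $i\in N_j$. Its \emph{loss} is
\[
\Delta(\mathbf{X})=\sum_j\Big[\sum_i \lambda_i x_{ij}-\mu_j\Big]^+ .
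\]

\subsection{Problem Definition}

The adversary chooses the routing at a set $\mathcal{V}_A$ of $n\geq 1$ ingress nodes. We denote by $\Delta_{OPT}$ the largest loss it can cause, with fractional routing allowed.

As in \cite{wu}, we may assume that all ingress nodes are hijacked. Indeed, if the other nodes place a fixed load $b_j$ on $d_j$, replace $\mu_j$ by the remaining service rate $[\mu_j-b_j]^+$ and delete those nodes. This lowers the loss of every attack by the same constant $\sum_j[b_j-\mu_j]^+$. Adding the constant back preserves both multiplicative and additive guarantees.

\section{Loss Maximization}
\label{sec:loss}

In this section, we describe the greedy attacks in a common form and then prove their guarantees.

\subsection{Problem Formulation by Disjoint Groups}

Let $J$ be the set of egress nodes overloaded by an optimal attack. Assign each ingress node that has a neighbor in $J$ to one such neighbor. This gives disjoint \emph{groups} $O_j\subseteq N_j$ for $j\in J$. All traffic reaching $J$ comes from these groups, so
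\begin{equation}
\label{eqn:groups}
\Delta_{OPT}\leq\sum_{j\in J}w_j,\qquad w_j:=\lambda(O_j)-\mu_j .
\end{equation}
Discard from $J$ every $j$ with $w_j\leq 0$. Then \eqref{eqn:groups} still holds, and each remaining group is nonempty.

\subsection{Approximation Algorithms}

The attacks of \cite{wu} are the three instances of Algorithm~\ref{alg:greedy}, where $UD$ is the set of undecided nodes and ties are broken arbitrarily. An egress node $d_j$ serves at most $\mu_j$ of any additional traffic, so
\begin{equation}
\label{eqn:gain}
\text{a round }(j,S)\text{ adds at least }[\lambda(S)-\mu_j]^+\text{ to the loss.}
\end{equation}

\begin{algorithm}[!htp]
\caption{The greedy attacks of \cite{wu}}
\label{alg:greedy}
$UD\leftarrow\mathcal{V}_A$\;
\While{$UD\neq\emptyset$}{
Choose $j$ and a nonempty $S\subseteq UD\cap N_j$ by one fixed rule:\\
\quad\emph{Approach 1:} $S=UD\cap N_j$, maximize $\lambda(S)-\mu_j$\;
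\quad\emph{Approach 2:} maximize $\rho=(\lambda(S)-\mu_j)/|S|$\;
\quad\emph{Additive:} $S=UD\cap N_j$, minimize $r=\mu_j/\lambda(S)$\;
Route all traffic of $S$ to $d_j$, and set $UD\leftarrow UD\setminus S$\;
}
\end{algorithm}

\subsubsection{Multiplicative Guarantee}
\label{sec:mul}

Let $\Delta_1$ and $\Delta_2$ be the losses under Approaches 1 and 2. Algorithm~5 of \cite{wu} returns the better of the two attacks, whose loss is $\Delta_{MUL}=\max\{\Delta_1,\Delta_2\}$.

\begin{theorem}
\label{thm:mul}
In every single-hop network with $n$ ingress nodes, all hijacked, $\Delta_{OPT}^2\leq n\Delta_1\Delta_2$. In particular, $\Delta_{MUL}\geq\Delta_{OPT}/\sqrt{n}$.
\end{theorem}

\begin{proof}
The first round of Approach 1 already gives
\begin{equation}
\label{eqn:one}
\Delta_1\geq\lambda(N_j)-\mu_j\geq w_j\qquad\text{for all }j\in J.
\end{equation}
In Approach 2, give each node the credit $[\rho]^+$ of the round that decides it. By \eqref{eqn:gain}, the credits sum to at most $\Delta_2$. In the first round that decides a node of $O_j$, the pair $(j,O_j)$ is still available, so that node receives at least $w_j/|O_j|$. As the groups are disjoint,
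\begin{equation}
\label{eqn:two}
\Delta_2\geq\sum_{j\in J}\frac{w_j}{|O_j|}.
\end{equation}
Therefore
\[
\Delta_{OPT}^2\overset{(a)}{\leq}
\Big(\sum_{j\in J}|O_j|\,w_j\Big)\Big(\sum_{j\in J}\frac{w_j}{|O_j|}\Big)
\overset{(b)}{\leq} n\Delta_1\cdot\Delta_2,
\]
where $(a)$ is \eqref{eqn:groups} and the Cauchy--Schwarz inequality, and $(b)$ uses \eqref{eqn:one}, \eqref{eqn:two} and $\sum_j|O_j|\leq n$.
\end{proof}

By the reduction in Section~\ref{sec:model}, the ratio $1/\sqrt{|\mathcal{V}_A|}$ then holds for an arbitrary set of hijacked ingress nodes. This is \cite[Theorem~5]{wu}.

The ratio is shown to be tight for $n=4$ in \cite{wu}, and it is tight for every $n=k^2$ with $k\geq 2$. Place unit-rate ingress nodes in a $k\times k$ grid. Give each row an egress node of service rate $k-1$, and give the first column one of service rate $k-1-\epsilon$, where $0<\epsilon<1$. Both approaches take the whole column first, after which no row can be overloaded. Thus $\Delta_{MUL}=1+\epsilon$, while routing by rows causes loss $k$.

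We note that the intermediate claim $\Delta_2/\Delta_{OPT}\geq L/n$ of \cite{wu} can fail. Take three ingress nodes of rate $10$, with $N_1=\{1,2\}$, $N_2=\{1\}$, $N_3=\{3\}$ and $\boldsymbol{\mu}=(10,4,9)$. The optimal attack sends $s_1$ to $d_1$, overloads $L=2$ egress nodes, and causes loss $11$. Approach 2 sends $s_1$ to $d_2$, since $6>5$, and causes loss $7$. However, $7/11<2/3$.

\subsubsection{Additive Guarantee}

Algorithm~6 of \cite{wu} repeatedly selects the new egress node that can be saturated at the smallest total arrival rate, given the routes already fixed, and sends it all its undecided neighbors. For $d_j$ this rate is $\lambda\mu_j/\lambda(UD\cap N_j)$, so the algorithm is the additive rule of Algorithm~\ref{alg:greedy}. Let $\Delta_{ADD}$ be its loss. Nodes of rate zero affect neither the ratios nor the loss, and we discard them here.

Theorem~6 of \cite{wu} asserts that $\Delta_{OPT}-\Delta_{ADD}\leq\lambda/4$. This is false. Take three ingress nodes of rate $25$, with $N_1=\{1,2,3\}$, $N_2=\{2\}$, $N_3=\{3\}$ and $\boldsymbol{\mu}=(25,12,8)$. The algorithm selects $d_3$ because $8/25<1/3$, then $d_2$ because $12/25<1/2$, and finally $d_1$. Hence $\Delta_{ADD}=17+13+0=30$. Sending everything to $d_1$ causes loss $50$, and $20/75>1/4$. Case~2 of the argument in \cite{wu} compares each egress node with the \emph{initial} ratio of $d_1$, whereas that ratio rises as $d_1$ loses its neighbors. The correct statement is the following.

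\begin{theorem}
\label{thm:add}
In every single-hop network, $\Delta_{OPT}-\Delta_{ADD}\leq\lambda/e$.
\end{theorem}

\begin{proof}
For $0<z<1$, let $U_z$ be the undecided set at the start of the first round with $r>z$, or $U_z=\emptyset$ if there is no such round. Let $g(z)=\lambda-\lambda(U_z)\geq 0$ be the rate decided before then. A round with set $S$ and ratio $r$ contributes $\lambda(S)$ to $g(z)$ only if $z\geq r$, and by \eqref{eqn:gain} it adds at least $\lambda(S)[1-r]^+$ to the loss. Hence $\Delta_{ADD}\geq\int_0^1 g(z)\,dz$.

The greedy rule gives $\lambda(U_z\cap O_j)\leq\mu_j/z$ for every $j\in J$. As the groups are disjoint,
\begin{align*}
\Delta_{ADD}&\geq\int_{1/e}^{1}\sum_{j\in J}\Big(\lambda(O_j)-\frac{\mu_j}{z}\Big)dz\\
&=\sum_{j\in J}\Big(w_j-\frac{\lambda(O_j)}{e}\Big)\geq\Delta_{OPT}-\frac{\lambda}{e}.\qedhere
\end{align*}
\end{proof}

The next proposition, proved in the appendix, shows that $1/e$ is sharp for this algorithm. It also shows that no other efficient algorithm can restore the constant $1/4$, unless $\mathrm{P}=\mathrm{NP}$.

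\begin{proposition}
\label{prop:sharp}
Fix $0\leq\gamma<1/e$. (i) Some single-hop network has $\Delta_{OPT}-\Delta_{ADD}>\gamma\lambda$. (ii) Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds an attack with loss at least $\Delta_{OPT}-\gamma\lambda$ in every single-hop network.
\end{proposition}

\subsection{Practical Extensions}

The text and the pseudocode of \cite{wu} differ in some details. The guarantees hold under either reading.

\subsubsection{Routing All Undecided Neighbors}

We stated Approach 2 as it is defined in the text of \cite{wu} and analyzed in its appendix. The pseudocode chooses $j$ in the same way, but routes all of $T=UD\cap N_j$ to $d_j$ instead of only the maximizing set $S$. To extend Theorem~\ref{thm:mul}, we only need to check \eqref{eqn:two}.

In a round with $\rho>0$, give credit $\rho$ to each node of $S$ and credit $\lambda_i$ to each $i\in T\setminus S$, for a total of $\lambda(T)-\mu_j$. Give no credit in the other rounds. By \eqref{eqn:gain}, the credits again sum to at most $\Delta_2$.

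Now fix $j\in J$, and let $a=w_j/|O_j|>0$ and $H=\{i\in O_j:\lambda_i\geq a\}$. Since $\sum_{i\in O_j}(\lambda_i-a)=\mu_j\geq 0$, the set $H$ is nonempty and $\sum_{i\in H}(\lambda_i-a)\geq\mu_j$, that is, $(\lambda(H)-\mu_j)/|H|\geq a$. So the first round that decides a node $i\in H$ has $\rho\geq a$. That node receives $\rho$ or $\lambda_i$, both at least $a$, and \eqref{eqn:two} follows.

\subsubsection{Early Stopping and Normal Traffic}

The additive algorithm may stop once the smallest ratio reaches or exceeds $1$, and route the remaining nodes arbitrarily. The proof of Theorem~\ref{thm:add} is unaffected, since it uses only $z<1$. The algorithm may also keep the normal load $b_j$ in the network instead of subtracting it from $\mu_j$. This amounts to adding a hijacked ingress node of rate $b_j$ linked only to $d_j$, and Theorem~\ref{thm:add} applies to that network.

\section{Conclusion}

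We gave a short proof of the $1/\sqrt{n}$ guarantee of \cite{wu} for loss maximization in single-hop networks. One greedy attack bounds the loss of each optimal group, the other bounds the sum of the groups' losses per node, and the Cauchy--Schwarz inequality combines the two. The same groups give the additive guarantee, whose constant must be corrected from $1/4$ to $1/e$. Our arguments do not address multi-hop networks, for which \cite{wu} leaves the corresponding guarantees open.

\appendix

\subsection{Proof of Proposition \ref{prop:sharp}(i)}

\begin{proof}
We adapt the classical harmonic example for greedy set cover \cite{chvatal}. Let $1\leq m<n$ be integers and $0<\epsilon<1$. Take $n$ unit-rate ingress nodes, all linked to $d_1$, with $\mu_1=m$. For each $i>m$, add an egress node $d_i$ linked only to $s_i$, with $\mu_i=(1-\epsilon)m/i$.

When $UD=\{1,\dots,i\}$ with $i>m$, the ratio of $d_1$ is $m/i$, and $d_i$ has the unique smallest ratio. So the algorithm selects $d_n,\dots,d_{m+1}$ in turn, and then sends the last $m$ nodes to $d_1$ without loss. Thus $\Delta_{ADD}=n-m-\sum_{i>m}\mu_i$. Sending everything to $d_1$ causes loss $n-m$, so
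\[
\frac{\Delta_{OPT}-\Delta_{ADD}}{\lambda}\geq(1-\epsilon)\frac{m}{n}\sum_{i=m+1}^{n}\frac{1}{i}.
\]
With $n=\lceil em\rceil$, the right side tends to $1/e$ as $m\to\infty$ and $\epsilon\to 0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}(ii)}

\begin{proof}
We use \cite[Proposition~3.2 of the arXiv version]{ezra}, which extends a theorem of Feige \cite{feige}. For fixed $M>1$ and $0<\epsilon<1/e$, given an integer $k$ and a family of subsets of a finite set $U$, it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item[(A)] some $k$ of the sets cover $U$;
\item[(B)] for every $\beta\leq M$, any $\beta k$ of the sets cover at most a fraction $1-e^{-\beta}+\epsilon$ of $U$.
\end{itemize}
Take $M=3$ and $2\epsilon<1/e-\gamma$, and fix a rational $c\in[1/e,\,1/e+\epsilon]$. We may assume that every element lies in some set, since otherwise (A) fails. Make each element an ingress node of rate $1/|U|$, so that $\lambda=1$. Make each set an egress node of service rate $c/k$, linked to its elements.

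In case (A), routing all traffic to the cover gives $\Delta_{OPT}\geq 1-c\geq 1-1/e-\epsilon$.

In case (B), consider any attack, and let $\beta k$ be the number of egress nodes it overloads. Its loss is at most the fraction of $U$ covered by the corresponding sets, minus $\beta/e$. The loss is nonnegative, so $\beta\leq e<M$. Hence the loss is at most
\[
1-e^{-\beta}-\beta/e+\epsilon\leq 1-2/e+\epsilon,
\]
because $e^{-\beta}+\beta/e$ is smallest at $\beta=1$.

The two bounds differ by $1/e-2\epsilon>\gamma$. An algorithm with additive error at most $\gamma\lambda$ would therefore distinguish (A) from (B).
\end{proof}

\end{document}
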